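# Limits of Learning in Information Provision: Convex versus Concave Overload

Claude

*Autonomous unpublished manuscript*

## Abstract

Keskin, Li and Li study a seller who learns which of $m$ product features to show each customer, when showing $c$ features lowers the log-odds of a click by $\beta g(c)$. Under a margin condition, they bound the regret of an explore-then-commit policy by a multiple of $2^m\sqrt T\log T$. We determine how far this bound can be improved. The answer depends on an explicit number $N$ read off the graph of $g$. It equals $m$ for convex $g$ and $\binom{m}{\lceil m/2\rceil}$ for strictly concave $g$. Over sufficiently long horizons, the minimax regret of policies that run in $B\ge2$ stages is

$$(NT)^{1/(3-(2/3)^{B-2})},$$

up to factors polynomial in the dimensions and regularity constants, with no logarithmic gap. The lower bound assumes at least $m+B-1$ customer features and mild conditions on those constants, including a margin constant at least linear in $m$. Thus the best explore-then-commit policy has regret of order $\sqrt T$ under convex overload and $2^{m/2}\sqrt T$ under strictly concave overload. A third stage lowers the exponent of $T$ to $3/7$. For concave power costs, the factor $2^{m/2}$ persists even if $\beta$ is the only unknown.

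**Keywords:** information overload, binary logit, margin condition, batched learning, minimax regret.

## 1 Introduction

A product page with $m$ optional features has $2^m$ versions. In the click model of Keskin, Li and Li (hereafter KLL), these versions share only $d=(n+1)(m+1)+1$ parameters, where $n$ is the number of customer features. Yet the regret guarantee for their LSAoN policy is $\bar C\,2^m d\sqrt T\log T$. The exponential factor looks like the price of a union bound over pages. We show that whether it can be removed depends on the shape of the overload function.

### 1.1 Motivating Example

Suppose first that $g(c)=c^2$, so that each added feature is more tiring than the last. As a customer's tastes vary, her best page changes by adding, dropping or swapping one feature. Only polynomially many decision boundaries matter.

Now let $g(c)=\sqrt c$, so that the first features are the most tiring. Consider a customer who gives the score $z$ to every feature in a set $D$ and dislikes the others. Her best page is either empty or all of $D$, and it switches at $z=\beta/\sqrt{|D|}$. Each set $D$ has its own boundary.

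The margin condition limits the mass of customers near each boundary separately. One small error in $\beta$ can therefore cause mistakes along exponentially many boundaries at once. We show that a seller who commits after one experiment cannot avoid the resulting loss.

### 1.2 Our Setting

We keep the click model and margin condition of KLL. We classify policies by their number of stages $B$, where clicks can be used only after their stage ends. Explore-then-commit policies have two stages. Table 1 summarizes the results.

**Table 1: Best worst-case regret over long horizons.** Entries are tight up to the polynomial factors defined in Section 2. The lower bounds require the hypotheses of Theorem 2.

| Policies | General $g$ | Convex $g$ | Strictly concave $g$ |
|---|---|---|---|
| Two stages, the first of length $\lceil\sqrt T\rceil$ | $N\sqrt T$ | $\sqrt T$ | $2^m\sqrt T$ |
| Two stages | $(NT)^{1/2}$ | $\sqrt T$ | $2^{m/2}\sqrt T$ |
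| Three stages | $(NT)^{3/7}$ | $T^{3/7}$ | $2^{3m/7}T^{3/7}$ |
| Four stages | $(NT)^{9/23}$ | $T^{9/23}$ | $2^{9m/23}T^{9/23}$ |
| Unrestricted | $(NT)^{1/3}$ | $T^{1/3}$ | $2^{m/3}T^{1/3}$ |

The first row covers LSAoN as tuned by KLL, so the factor $2^m$ is real for that policy. An unrestricted policy can always achieve order $\sqrt T$ with a polynomial coefficient. Under concave overload, the exponential factor is the price of reaching that rate with one experiment, or of reaching the faster rates. Our theorems also cover short horizons.

### 1.3 Related Literature

Information overload has been studied in marketing since Jacoby et al. (1974). Branco et al. (2016) model a seller's choice of how much information to provide. The learning problem considered here is due to KLL, who give no lower bound.

Margin conditions (Tsybakov 2004) yield logarithmic or polylogarithmic regret in Goldenshluger and Zeevi (2013), in Bastani and Bayati (2020), and, with batches, in Fan et al. (2023). These works also assume that every relevant arm is clearly optimal for a fixed fraction of customers, which KLL do not. Hu et al. (2022) obtain fast offline rates for contextual linear optimization by imposing the margin condition on the gap between the best and second-best decisions. We determine the cost of passing from KLL's pairwise condition to that one. The exponent $1/3$ is familiar from margin-based upper bounds in selective sampling (Dekel et al. 2012).

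Batched bandits without a margin condition have regret exponent $1/(2-2^{1-B})$ (Perchet et al. 2016, Gao et al. 2019). Han et al. (2020) and Zhang et al. (2021) treat linear contextual models. Jiang and Ma (2024) solve the nonparametric two-armed problem with a margin condition, up to logarithms. These results give neither our sequence of exponents nor the dependence on $g$.

We borrow several tools. The treatment of data-dependent stage lengths follows Gao et al. (2019). Barycentric spanners are from Awerbuch and Kleinberg (2008). Weighting by logistic slopes estimated in a warm-up stage follows Sawarni et al. (2024), and randomized confidence widths appear in Vaswani et al. (2020).

## 2 Problem Formulation

Customer vectors $X_1,\dots,X_T\in[-1,1]^n$ are i.i.d., with mean zero and covariance at least $\lambda I$. After seeing $X_t=x$, the seller shows a *page* $A\subseteq[m]$. The customer clicks with probability $\sigma(u_\theta(A,x))$, where $\sigma(u)=e^u/(1+e^u)$ and the *logit* is

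$$u_\theta(A,x)=\alpha\cdot\bar x+\sum_{i\in A}z_i-\beta g(|A|),\qquad \bar x=(1,x),\quad z=\Theta\bar x. \tag{1}$$

The function $g$ is known and strictly increasing, with $g(0)=0$. The parameter $\theta=(\Theta,\alpha,\beta)\in\mathbb R^d$ is unknown, and $\beta>0$.

Write $z(A)=\sum_{i\in A}z_i$ and $u_\theta(A,x)=\theta\cdot\phi(A,x)$. The vector $\phi(A,x)$ is affine in $x$ and linear in $\psi(A)=(1,\mathbf 1_A,g(|A|))$.

**Assumption 1.** (MARGIN CONDITION) *For all pages $A\ne A'$ and all $\kappa>0$,*

$$\mathbb P\big(0<|\sigma(u_\theta(A,X))-\sigma(u_\theta(A',X))|\le\kappa\big)\le C_*\kappa .$$

Since $\sigma$ is strictly increasing and 1-Lipschitz, the same inequality holds for differences of logits. Our upper bounds use only that weaker form. The next assumption replaces KLL's compact parameter box with explicit constants.

**Assumption 2.** (TEST PAGES) *The seller has a list of at most $m+2$ test pages. Their logits lie in $[-L,L]$ for all $x\in[-1,1]^n$. Every $\psi(A)$ is a linear combination of their $\psi$-vectors with coefficients in $[-H,H]$.*

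Every family of pages has a *spanner*: a subfamily of at most $m+2$ pages that represents the others with coefficients in $[-1,1]$. To obtain one, take a basis of maximum volume and apply Cramer's rule. Hence every compact box satisfies Assumption 2 with $H=1$ and some $L$.

For $g(c)=c^\nu$, one can instead use the empty page, the singletons and one pair, with $H=O_\nu(m^{\max(1,\nu)})$. Long pages may then have extremely small click probabilities without affecting $L$.

Let $\mathcal I$ be the class of parameters and customer distributions satisfying these conditions. Put

$$Q=\max\{m+2,\;n,\;C_*,\;1/\lambda,\;H,\;e^L\}.$$

We write $a\lesssim b$ if $a\le Q^Cb$ for a universal constant $C$. The hidden factor never depends on $T$.

A *$B$-stage policy* has endpoints $0=\tau_0\le\dots\le\tau_B=T$, with $\tau_{b+1}$ chosen at the end of period $\tau_b$. A page in stage $b+1$ may depend on a random seed, all customer vectors seen so far, and the clicks up to period $\tau_b$. We write $B=\infty$ for unrestricted policies.

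The *loss* in a period is the best click probability minus that of the page shown. The regret $\mathrm{Reg}$ is the expected total loss, and

$$\mathfrak R_B(T)=\inf_{B\text{-stage policies}}\ \sup_{\mathcal I}\ \mathrm{Reg}.$$

We now define the quantity that governs $\mathfrak R_B$. Call a pair of integers $(k,j)$ with $0\le k<k+j\le m$ a *jump* if $g$ lies strictly above its chord between $k$ and $k+j$:

$$g(k+i)-g(k)-\tfrac ij\,[g(k+j)-g(k)]>0\qquad\text{for all }0<i<j. \tag{2}$$

The *depth* of the jump is the minimum of the left side divided by $g(m)$. Every pair with $j=1$ is a jump, and we assign it depth 1. Let

$$N=\max\Big\{\tbinom mj:\ (k,j)\text{ is a jump}\Big\}.$$

Fix a jump attaining this maximum, and let $\gamma\in(0,1]$ be its depth. Here are three examples.

- If $g$ is convex, then $N=m$ and $\gamma=1$.
- If $g$ is strictly concave, then $N=\binom m{\lceil m/2\rceil}\ge2^m/(m+1)$. For $g(c)=c^\nu$ with $0<\nu<1$, we fix the jump $(0,\lceil m/2\rceil)$. Bernoulli's inequality gives $\gamma\ge(1-\nu)/m^2$.
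- Let $g(c)=c+\lceil c/s\rceil$, which charges for each new screen of $s\le m/2$ features. No jump has a multiple of $s$ in its interior, and $(0,s)$ is a jump. So $N=\binom ms$, and this jump has $\gamma\ge1/m^2$.

Let $\Delta(x)$ be the smallest positive gap between the optimal logit and the logit of a page, with $\Delta(x)=\infty$ if all pages tie.

**Proposition 1.** (NEAR-INDIFFERENT CUSTOMERS) *For all $\kappa>0$, we have $\mathbb P(\Delta(X)\le\kappa)\le M\kappa$, where $M=C_*m^2N$.*

For convex $g$, the argument reduces to the single-improvement property of gross substitutes (Gul and Stacchetti 1999). All proofs are in the Appendix.

Finally, we define the target rates. Given a regret budget $R\ge1$ per stage, set

$$t_1=R,\qquad t_{b+1}=\frac{R}{\Phi(t_b)},\qquad \Phi(t)=\min\Big\{t^{-1/2},\ N^{1/3}t^{-2/3},\ \frac NR\Big\}. \tag{3}$$

Induction gives $R\le t_b\le t_{b+1}\le R^3$. Moreover, $t_B$ is continuous and strictly increasing in $R$, and equals 1 at $R=1$. Let $\rho_B$ be the value of $R$ at which $t_B=T$, and let $\rho_\infty=\min\{T^{1/2},(NT)^{1/3}\}$.

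Solving the recursion gives $\rho_2=\min\{T^{2/3},(NT)^{1/2}\}$ and, for every finite $B\ge2$,

$$\rho_B=\begin{cases}T^{1/(2-2^{1-B})},&T\le N^2,\\[2pt] (NT)^{1/(3-(2/3)^{B-2})},&T\ge N^5.\end{cases} \tag{4}$$

The first line is the classical rate without a margin condition.

## 3 Designing Multi-Stage Policies

All our policies begin by showing independent, uniformly random test pages. They then maximize the likelihood over the convex set $\mathcal K_0$ of vectors in $\mathbb R^d$ whose test-page logits lie in $[-L,L]$ for all $x\in[-1,1]^n$. Call the estimate $\hat\theta_1$. We measure its error in the seminorm

$$\|v\|_*=\max_{A,\;x\in[-1,1]^n}|v\cdot\phi(A,x)|,$$

so $\theta$ itself need not be identifiable. We also write $\|v\|_V^2=v^\top Vv$.

**Proposition 2.** (ESTIMATION ERROR) *Let $K=Q^C$ for a sufficiently large universal constant $C$. After $\tau$ test periods,*

$$\mathbb P\big(\|\hat\theta_1-\theta\|_*^2>Ky/\tau\big)\le e^{-3y}\qquad\text{for all }y\ge1 .$$

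Our explore-then-commit policy shows each later customer a page that is optimal for $\hat\theta_1$. With more stages, the seller keeps experimenting, but only among pages that might be optimal for the current customer.

Algorithm 1 draws a fresh confidence radius for each customer. Small radii are used most often, which avoids logarithmic factors. Large radii are used often enough to recover from a bad estimate.

---

**Algorithm 1** (Elimination with Random Radii)

**Input:** stage lengths $s_1,\dots,s_B$ with sum at least $T$. The policy stops after period $T$.

**(Testing)** Run $s_1$ test periods and compute $\hat\theta_1$. For levels $l=1,2,\dots$, set

$$\mathcal K=\{\theta':\|\theta'-\hat\theta_1\|_*\le1\},\qquad \mathcal C_1^l=\{\theta'\in\mathcal K:\|\theta'-\hat\theta_1\|_*^2\le Kl/s_1\}.$$

Let $\mu(x)=\sigma'(\max_Au_{\hat\theta_1}(A,x))$.

**For** $b=2,\dots,B$:

**(Displaying)** For each customer $x$ in stage $b$:

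1. Draw $l\ge1$ with probability $2^{-l}$. If necessary, raise $l$ until $\mathcal C_{b-1}^l$ is nonempty.
2. Collect the pages that are optimal at $x$ for some $\theta'\in\mathcal C_{b-1}^l$.
3. Show a uniformly random member of a spanner of these pages.

**(Estimation)** Let $\hat\theta_b$ maximize the likelihood of the stage-$b$ data over $\mathcal K$. Let $V_b=\sum_t\mu(X_t)\phi(A_t,X_t)\phi(A_t,X_t)^\top$, summed over stage $b$. Set

$$\mathcal C_b^l=\{\theta'\in\mathcal C_{b-1}^l:\|\theta'-\hat\theta_b\|_{V_b}^2\le K(l+B-b)\}.$$

---

Step 1 terminates because $\hat\theta_1\in\mathcal C_{b-1}^l$ for large $l$. Ties and choices of spanner are resolved by a fixed rule.

**Theorem 1.** (ACHIEVABLE REGRET) *The following bounds hold for all $m$, $n$, $g$ and $T$.*

*(a) With $1\le\tau<T$ test periods, the explore-then-commit policy satisfies*

$$\sup_{\mathcal I}\mathrm{Reg}\lesssim\tau+(T-\tau)\min\{\tau^{-1/2},N/\tau\}.$$

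*(b) Algorithm 1, with suitable stage lengths, gives $\mathfrak R_B(T)\lesssim B^2\rho_B$ for finite $B\ge2$, and $\mathfrak R_\infty(T)\lesssim\rho_\infty$.*

## 4 Constructing Hard Markets

For the lower bounds, the class $\mathcal I$ must not be too narrow. We assume

$$L\ge1,\qquad\lambda\le1/384,\qquad C_*\ge612\,m. \tag{5}$$

### 4.1 The Market

Let $(k,j)$ be the jump fixed in Section 2, so that $\binom mj=N$. Put

$$h=\frac1{10m},\quad \beta=\frac h{4g(m)},\quad \zeta=\beta\,\frac{g(k+j)-g(k)}j,\quad \eta=\frac{\gamma h}{4m},\quad \bar w=\frac h{16m}.$$

Choose a number of types $1\le r\le n-m$ and widths $w_1,\dots,w_r\in(0,\bar w]$. A customer has *type* $b$ with probability

$$p_b=\frac{\min\{\gamma,Nw_b\}}{2rm}.$$

Otherwise she is *ordinary*, which happens with probability at least $1/2$. Her vector is generated as follows, using independent draws.

1. If she is ordinary, set $D=\emptyset$ and draw $Y$ uniformly from $[0,1]^{n-m}$. If she has type $b$, draw a uniform $j$-subset $D\subseteq[m]$ and set $Y=\mathbf e_b$.
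2. Let $S$ consist of the $k$ smallest elements of $[m]\setminus D$. Draw $z_i$ uniformly from $[h,2h]$ for $i\in S$, and from $[-2h,-h]$ for $i\notin S\cup D$.
3. For a customer of type $b$, draw $\omega$ uniformly from $[0,w_b]$, and draw $\xi_i$ uniformly from $[0,\eta]$ for $i\in D$. Set $z_i=\zeta-\omega+\xi_i-\bar\xi$ on $D$, where $\bar\xi$ is the average of the $\xi_i$.
4. Set $W=(z/(4h),Y)$ and $X=W-\mathbb EW$.

Both $z$ and $Y$ are affine in $X$. The following logits therefore have the form (1):

$$u^0(A)=z(A)-\beta g(|A|),\qquad u^-(A)=-z(A)-\beta g(|A|),$$

$$u^b(A)=u^0(A)+w_bY_b\,(|A|-k),\qquad b=1,\dots,r.$$

A customer of type $b$ is almost indifferent between $S$ and $S\cup D$. She prefers the first under $u^0$ and the second under $u^b$. An ordinary customer helps distinguish these two markets only if she is shown a clearly inferior page.

The perturbations $\xi_i-\bar\xi$ sum to zero. They keep a customer close to her own boundary while spreading her distance to all other boundaries.

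A *rule* is a map from customer vectors to pages. We write $\mathrm{loss}^0$, $\mathrm{loss}^-$ and $\mathrm{loss}^b$ for its expected one-period loss in these markets.

**Proposition 3.** (HARD MARKETS) *Assume (5).*

*(i) The markets $u^0,u^-,u^1,\dots,u^r$ belong to $\mathcal I$. So does $u^0$ with $\beta$ replaced by any value in $[\beta/2,3\beta/2]$.*

*(ii) Every rule satisfies $\mathrm{loss}^0+\mathrm{loss}^-\ge h/16$ and $\mathrm{loss}^0+\mathrm{loss}^b\ge p_bw_b/54$.*

*(iii) Fix a policy with regret $\mathrm{Reg}^0$ under $u^0$. Consider the joint law of the seed, the customer vectors and the first $t$ clicks. Its Kullback–Leibler divergence under $u^0$ relative to $u^b$ is at most*

$$\tfrac18m^2w_b^2\,\min\{t,\ tp_b+80m\,\mathrm{Reg}^0\}.$$

### 4.2 Performance Limits

**Theorem 2.** (UNAVOIDABLE REGRET) *Assume (5) and $n>m$. The following bounds hold even if the seller knows the customer distribution.*

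*(a) Every two-stage policy whose first stage has fixed length $1\le\tau<T$ satisfies*

$$\sup_{\mathcal I}\mathrm{Reg}\gtrsim\tau+(T-\tau)\min\{\gamma\tau^{-1/2},N/\tau\}.$$

*(b) Let $2\le B\le n-m+1$ or $B=\infty$. Then $\mathfrak R_B(T)\gtrsim\gamma\rho_B$ for every $T$. If $T\ge(N/\gamma)^6$, then $\mathfrak R_B(T)\gtrsim\rho_B$.*

For finite $B$ in part (b), the factor $B^2$ in Theorem 1 is at most $n^2$. The two theorems therefore establish Table 1 for $T\ge(N/\gamma)^6$.

When $1/\gamma$ is polynomial in $m$, they match at every horizon. This covers convex costs, screen costs and fixed concave powers. For $g(c)=\sqrt c$, for example, (4) shows that the margin condition brings no improvement, beyond polynomial factors, until the seller has served about $4^m$ customers.

The markets in Theorem 2 depend on $T$ or $\tau$. For explore-then-commit policies, the exponential factor already appears in one fixed population with a single unknown number.

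**Theorem 3.** (ONE UNKNOWN PARAMETER) *Assume (5) and $n>m$, and let $g(c)=c^\nu$ with $0<\nu<1$. There exist a customer distribution, values of $\alpha$ and $\Theta$, and an interval of values of $\beta$, all independent of $T$ and giving instances in $\mathcal I$, with the following property. For $T\ge8^m$, every two-stage policy with a fixed first-stage length has*

$$\mathrm{Reg}\gtrsim(1-\nu)\,2^{m/2}\sqrt T$$

*for some $\beta$ in the interval, even if it knows everything except $\beta$.*

## 5 Concluding Remark

The guarantee of KLL can be improved in three ways. The logarithm can always be removed. The factor $2^m$ can be reduced to $\sqrt N$ by retuning the experiment. The exponent of $T$ can be lowered by adding stages. Under the hypotheses of Theorem 2, nothing further can be gained over long horizons beyond polynomial factors.

We have not optimized those polynomial factors, and our lower bounds do not cover $n\le m$. A gap of $1/\gamma$ remains at short horizons, which matters when $g$ is only barely nonconvex. We also make no claim that Algorithm 1 runs in polynomial time.

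## Appendix: Proofs

### A.1 Proof of Proposition 1

Fix $x$ with $\Delta=\Delta(x)<\infty$. Let $u^*$ be the optimal logit, and let $A$ be a page with logit $u^*-\Delta$.

Suppose first that $z_{i'}>z_i$ for some $i\in A$ and $i'\notin A$. Swapping the two features strictly improves $A$, so it produces an optimal page. Hence $\Delta=z_{i'}-z_i$.

Otherwise, order the features by nonincreasing score with the elements of $A$ first. Let $f(c)$ be the logit of the first $c$ features. Then $f$ takes both values $u^*$ and $u^*-\Delta$. Choose positions $k<k+j$ at which it takes these two values, in either order, with $j$ minimal.

By minimality, $f<u^*-\Delta$ strictly between these positions, so $f$ lies strictly below its chord there. Prefix sums of sorted scores are concave, so they lie on or above their chord. Subtracting shows that $\beta g$ lies strictly above its chord. Thus $(k,j)$ is a jump, and

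$$\Delta=\big|z(D)-\beta[g(k+j)-g(k)]\big|\quad\text{for some }j\text{-set }D.$$

So $\Delta(x)$ is the absolute value of one of at most $\binom m2+\binom{m+1}2N\le m^2N$ fixed functions of $x$. Each is the logit difference of a fixed pair of pages: either $\{i'\}$ and $\{i\}$, or $S\cup D$ and $S$ for any $k$-set $S$ disjoint from $D$. The margin condition and a union bound finish the proof. ∎

We record a consequence. The logit shortfall $G$ of any displayed page is either zero or at least $\Delta(X)$. Therefore

$$\mathbb E\big[G\,\mathbb 1\{G\le\epsilon\}\big]\le M\epsilon^2\qquad\text{for all }\epsilon>0. \tag{6}$$

### A.2 Verification of (4)

The middle term of $\Phi(R)$ is a weighted geometric mean of the other two. Hence $t_2=\max\{R^{3/2},R^2/N\}$, which gives $\rho_2$.

If $T\le N^2$, then $R\le t_b\le N^2$ for all $b\le B$. So $\Phi(t_b)=t_b^{-1/2}$ and $t_b=R^{2-2^{1-b}}$.

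If $T\ge N^5$, let $R$ be the value claimed in (4). Then $R\ge(NT)^{1/3}\ge N^2$, so $t_2=R^2/N$. For $t\ge R^2/N$, the middle term of $\Phi(t)$ is the smallest. Thus $Nt_{b+1}=R(Nt_b)^{2/3}$ for $b\ge2$, and $Nt_B=R^{3-(2/3)^{B-2}}=NT$. ∎

### A.3 Proof of Proposition 2

We use a standard localization argument for the likelihood.

**Lemma 1.** *Let $F_t$ be independent Bernoulli variables with means $\sigma(\theta\cdot\phi_t)$, for fixed $\phi_t\in\mathbb R^d$. Let $\hat\theta$ maximize the likelihood over a convex set containing $\theta$. Suppose there are weights $\mu_t>0$ and $\Gamma\ge1$ such that, for all $t$ and all $\theta'$ in that set,*

$$\Gamma^{-1}\le\sigma'(\theta'\cdot\phi_t)/\mu_t\le\Gamma,\qquad|(\theta'-\theta)\cdot\phi_t|\le\Gamma.$$

*Then, with $V=\sum_t\mu_t\phi_t\phi_t^\top$ and any $a>0$,*

$$\mathbb P(\|\hat\theta-\theta\|_V>a)\le5^d\exp\big(-a^2/(35\Gamma^3)\big).$$

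*Proof.* Let $Z(v)=\sum_t(F_t-\mathbb EF_t)\,v\cdot\phi_t$. On the event in question, shrink $\hat\theta-\theta$ to a vector $v$ with $\|v\|_V=a$. By concavity, the log-likelihood at $\theta+v$ is at least that at $\theta$. Taylor's theorem then gives $Z(v)\ge a^2/(2\Gamma)$.

On the span of the $\phi_t$, the set $\mathcal B=\{v:\|v\|_V\le a,\ \max_t|v\cdot\phi_t|\le\Gamma\}$ is the unit ball of a norm. It contains a $\frac12$-net in that norm with at most $5^d$ points. Since $Z$ is linear, its supremum over $\mathcal B$ is at most twice its maximum over the net. Some net point therefore has $Z\ge a^2/(4\Gamma)$.

At a fixed net point, $Z$ has variance at most $\Gamma a^2$ and summands bounded by $\Gamma$. Bernstein's inequality bounds the probability by

$$\exp\Big(-\frac{a^4/(16\Gamma^2)}{2\Gamma a^2+a^2/6}\Big)\le\exp\big(-a^2/(35\Gamma^3)\big).$$

A union bound completes the proof. ∎

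Now let $\Sigma=\mathbb E\phi\phi^\top$ for a random customer and a random test page. Every affine function $f$ satisfies

$$\max_{[-1,1]^n}f^2\le(1+n/\lambda)\,\mathbb Ef(X)^2.$$

Together with Assumption 2 and Cauchy–Schwarz, this gives

$$\|v\|_*^2\le\Lambda\,v^\top\Sigma v,\qquad\Lambda=(m+2)^2H^2(1+n/\lambda).$$

In particular, $\phi\phi^\top\preceq\Lambda\Sigma$ for every page and customer.

We use the following form of the matrix Chernoff bound (Tropp 2012). Suppose independent positive semidefinite matrices of dimension at most $d$ have norms at most $\Lambda$ and expectations summing to $\tau I$. Then their sum dominates $\tau I/2$ except with probability $de^{-\tau/(8\Lambda)}$.

Apply this after whitening on the range of $\Sigma$. Then apply Lemma 1, conditionally on the customers and pages, with $\mu_t=1$ and $\Gamma=4e^L$. We obtain

$$\mathbb P\big(\|\hat\theta_1-\theta\|_*^2>Ky/\tau\big)\le de^{-\tau/(8\Lambda)}+5^de^{-Ky/(70\Lambda\Gamma^3)}.$$

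We always have $\|\hat\theta_1-\theta\|_*\le2L(m+2)H$. So the left side vanishes unless $\tau\ge Ky/(2L(m+2)H)^2$. In that case, taking $K$ to be a large enough power of $Q$ makes each term at most $e^{-3y}/2$. ∎

### A.4 Proof of Theorem 1

**Part (a).** After commitment, the logit shortfall satisfies $G\le2\|\hat\theta_1-\theta\|_*$, and the loss is at most $G$. By (6), the expected loss per period is at most

$$\min\big\{2\,\mathbb E\|\hat\theta_1-\theta\|_*,\ 4M\,\mathbb E\|\hat\theta_1-\theta\|_*^2\big\}.$$

Proposition 2 gives $\mathbb E\|\hat\theta_1-\theta\|_*^2\lesssim1/\tau$, and the claim follows.

**Part (b)** rests on the next lemma.

**Lemma 2.** *For $1\le b<B$, the expected loss of Algorithm 1 in a period of stage $b+1$ is*

$$\lesssim(B-b)\min\{s_b^{-1/2},\ N^{1/3}s_b^{-2/3},\ N/s_1\}+s_1^{-3}.$$

*Proof.* **Step 1: localization.** Let $\Omega=\{\theta\in\mathcal K\}$. Proposition 2 gives $\mathbb P(\Omega^c)\le(K/s_1)^3$, which accounts for the last term. From now on we work on $\Omega$.

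Suppose a page is optimal at $x$ for some member of $\mathcal K$. Then its logit under every member of $\mathcal K$ is within 3 of $\max_Au_{\hat\theta_1}(A,x)$. Since $|(\log\sigma')'|\le1$, the slope $\sigma'$ on this interval is within a factor $e^3$ of $\mu(x)$. This has two consequences:

- The loss of a displayed page with logit shortfall $G$ is at most $e^3\mu(x)G$.
- Lemma 1 applies to each stage $i\ge2$ with $\Gamma=e^3$, conditionally on earlier stages and on that stage's customers and pages.

For $K$ large enough, $\theta$ therefore violates the level-$l$ constraint added in stage $i\ge2$ with probability at most $e^{-3(l+B-i)}$. Let $J$ be the least level with $\theta\in\mathcal C_b^J$. Summing over $i\le b$ and using Proposition 2 gives $\mathbb P(\Omega,\,J>l)\le2e^{-3l}$. Since $4<e^3$,

$$\mathbb E\big[\mathbb 1_\Omega\,(J2^J)^2\big]=O(1). \tag{7}$$

**Step 2: a uniform bound.** Let $X$ be the current customer, let $l$ be the level originally drawn, and put $l'=\max\{l,J\}$. The displayed page $A$ is optimal for some $\theta'\in\mathcal C_b^{l'}$. Also $\theta\in\mathcal C_b^{l'}$. With $A^*$ a truly optimal page and $v=\theta-\theta'$,

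$$G\le|v\cdot\phi(A,X)|+|v\cdot\phi(A^*,X)|. \tag{8}$$

Hence $G\le4(Kl'/s_1)^{1/2}$. Apply (6) conditionally on the past and $l$, and average using (7). The expected loss on $\Omega$ is $\lesssim\min\{s_1^{-1/2},N/s_1\}$.

This minimum is at most $N^{1/3}s_1^{-2/3}$. So the case $b=1$ is complete, and the bound $N/s_1$ holds for every $b$.

**Step 3: a mean-square bound for $b\ge2$.** Put

$$y(A,x)=\sqrt{\mu(x)}\,\phi(A,x),\qquad q(y)=y^\top(V_b+yy^\top)^+y,$$

where $^+$ denotes the pseudoinverse. Let $\bar q(x)$ be the average of $q(y(A',x))$ over the page $A'$ that stage $b$ would draw for $x$.

Given the stages before $b$, the $s_b$ vectors $y$ observed in stage $b$ and one fresh copy are i.i.d. Their leverage scores with respect to their joint Gram matrix sum to at most $d$. By exchangeability,

$$\mathbb E\,\bar q(X)\le d/s_b. \tag{9}$$

Since $\|v\|_*\le2$ and $\mu\le1/4$, every $y=y(A',x)$ has $(v\cdot y)^2\le1$. Cauchy–Schwarz gives

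$$(v\cdot y)^2\le q(y)\big(\|v\|_{V_b}^2+(v\cdot y)^2\big)\le q(y)\big(4K(l'+B-b)+1\big).$$

Because $\mathcal C_b^{l'}\subseteq\mathcal C_{b-1}^{l'}$, both $A$ and $A^*$ are among the pages that stage $b$ would collect for $X$ at level $l'$. That stage uses their spanner with probability at least $2^{-l'}$. Expanding both terms of (8) in the spanner gives

$$\mu(X)G^2\le4(m+2)^2\,2^{l'}\big(4K(l'+B-b)+1\big)\bar q(X)\lesssim(B-b)\,(l2^l)(J2^J)\,\bar q(X). \tag{10}$$

**Step 4: averaging.** Let $U=\mathbb E[\mu(X)G^2\mid\text{past},l]$. The conditional mean of $\mu(X)G$ is at most $U^{1/2}$. By (6), it is also at most

$$\inf_{\epsilon>0}\big(M\epsilon^2+U/\epsilon\big)\le2M^{1/3}U^{2/3}.$$

Let $a\in\{1/2,2/3\}$. The level $l$ is independent of the past, and $\mathbb E(l2^l)^a=O(1)$. Hölder's inequality and (10) give

$$\mathbb E[\mathbb 1_\Omega U^a]\lesssim(B-b)\,\big(\mathbb E\bar q(X)\big)^a\Big(\mathbb E\big[\mathbb 1_\Omega(J2^J)^{a/(1-a)}\big]\Big)^{1-a}\lesssim(B-b)\,s_b^{-a}.$$

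The last step uses (7), (9) and $a/(1-a)\le2$. This proves the two remaining bounds. ∎

For finite $B$, take $R=\rho_B$ and $s_b=\lceil t_b\rceil$. By (3) and Lemma 2,

$$\mathrm{Reg}\lesssim R+\sum_{b<B}(B-b)R+T/R^3\lesssim B^2R,$$

because $T=t_B\le R^3$.

For unrestricted policies, take $s_b=2^{b-1}\lceil\rho_\infty\rceil$, and let $B$ be the first index with $s_B\ge T$. Then $s_b\le2T\cdot2^{-(B-b)}$ and $s_1^3\ge T$. Lemma 2 gives

$$\mathrm{Reg}\lesssim\rho_\infty\Big(1+\sum_{i\ge1}i\,2^{-i/3}\Big)\lesssim\rho_\infty.\qquad∎$$

### A.5 Proof of Proposition 3

**Part (i).** All generated scores lie in $[-2h,2h]$. Each coordinate of $W$ thus ranges over an interval of length at most 1, so $X\in[-1,1]^n$.

For an ordinary customer, the coordinates of $W$ are independent with variances at least $1/192$. The law of total covariance gives $\mathrm{Cov}(X)\succeq I/384$.

On the whole cube $[-1,1]^n$, we have $|z_i|\le6h$ and $|Y_b|\le2$. Every logit in question is therefore bounded in absolute value by $6hm+3h/8+2m\bar w<1$. This gives Assumption 2. We will also use that $\sigma'\ge1/6$ on $[-1,1]$.

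For the margin condition, fix $A\ne A'$ and put $v=\mathbf 1_A-\mathbf 1_{A'}$. The logit difference is $\pm v\cdot z$ plus a function of $Y$. Condition on the type, $D$ and $Y$. There are three cases.

- If $v$ has a nonzero entry outside $D$, the difference has density at most $1/h$.
- Suppose $v$ is supported in $D$ and is not constant on $D$. The coefficient of $\xi_i$ in $v\cdot z$ is $v_i-\bar v$, where $\bar v$ is the average of $v$ over $D$. One such coefficient has magnitude at least $1/2$, so the density is at most $2/\eta$.
- If $v=\pm\mathbf 1_D$, the variable $\omega$ gives density at most $1/w_b$. This occurs for at most one of the $N$ equally likely sets $D$.

The unconditional density is therefore at most

$$\frac1h+\sum_bp_b\Big(\frac2\eta+\frac1{Nw_b}\Big)\le10m+40m+\frac12\le51m.$$

A difference of at most $\kappa$ in click probabilities forces a difference of at most $6\kappa$ in logits. This has probability at most $612m\kappa$.

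**Part (ii).** Under $u^0$ or $u^b$, adding a missing element of $S$ raises the logit by at least $3h/4$. So does deleting an element outside $S\cup D$. In both markets, therefore,

$$u(A)\le u\big(S\cup(A\cap D)\big). \tag{11}$$

In particular, the loss on an ordinary customer under $u^0$ is at least $h/8$ unless $A=[k]$. The same reasoning shows that under $u^-$ it is at least $h/8$ unless $A=[m]\setminus[k]$. These two pages differ, which proves the first inequality.

Now consider a customer of type $b$. For $E\subseteq D$,

$$u^0(S\cup E)-u^0(S)=\Big(|E|\zeta-\beta[g(k+|E|)-g(k)]\Big)+\sum_{i\in E}(\xi_i-\bar\xi)-\omega|E|.$$

For $E=\emptyset$ or $E=D$, the first two terms vanish. Otherwise, the first is at most $-\beta\gamma g(m)=-m\eta$ by the definition of depth, and the second is at most $m\eta$. Hence

$$u^0(S\cup E)-u^0(S)\le-\omega|E|,\quad\text{with equality for }E=D. \tag{12}$$

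With probability $p_b/3$, the customer has type $b$ and $\omega\in[w_b/3,2w_b/3]$. For such a customer:

- A page that meets $D$ has logit shortfall at least $w_b/3$ under $u^0$, by (11) and (12).
- A page that avoids $D$ satisfies $u^b(A)\le u^b(S)=u^b(S\cup D)-j(w_b-\omega)$. Its shortfall under $u^b$ is at least $w_b/3$.

Multiplying by the slope bound $1/6$ proves the second inequality.

**Part (iii).** Bernoulli laws with logits $u$ and $u'$ have divergence at most $(u-u')^2/8$. Here $|u^b-u^0|\le mw_b$. The difference vanishes unless the customer has type $b$, or is ordinary and is shown a page of size other than $k$.

Each period of the second kind costs at least $h/8=1/(80m)$ under $u^0$. Their expected number is therefore at most $80m\,\mathrm{Reg}^0$. The chain rule for divergence completes the proof. ∎

### A.6 Proof of Theorem 2

We use Le Cam's two-point argument in the following form.

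**Lemma 3.** *Suppose two markets share a customer distribution, and the losses of every rule in the two markets sum to at least $c$. Let $E$ be an event and $\mathcal P$ a set of periods. For each $t\in\mathcal P$, let $\mathcal H_t$ be a part of the history before period $t$, including the seed. Suppose that $\mathcal H_t$ determines $E$ and, on $E$, the rule used in period $t$. If the two laws of each $\mathcal H_t$ are within total variation distance $\delta$, then the two regrets sum to at least*

$$c\,|\mathcal P|\,(\mathbb P(E)-\delta),$$

*where $\mathbb P$ refers to the first market.*

*Proof.* The customer $X_t$ is independent of $\mathcal H_t$. Integrate the sum of the conditional losses over $E$ against the minimum of the two laws. That measure gives $E$ mass at least $\mathbb P(E)-\delta$. Then sum over $t$. ∎

**Part (a).** Take $r=1$ and $w_1=\bar w\tau^{-1/2}$, and let $E$ be the whole space.

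No clicks are available during the first stage. Lemma 3, applied to $u^0$ and $u^-$ with $\delta=0$, gives worst-case regret $\gtrsim\tau$.

In the second stage, only $\tau$ clicks are available. Proposition 3(iii) and Pinsker's inequality give $\delta\le1/2$ for $u^0$ and $u^1$. The worst-case regret is therefore

$$\gtrsim(T-\tau)p_1w_1\gtrsim(T-\tau)\min\{\gamma\tau^{-1/2},N/\tau\}.$$

The larger of the two bounds is at least half their sum.

**Part (b), finite $B$.** Let $R=\rho_B$. Since $B\le n$, powers of $B$ are absorbed by $\gtrsim$. The first period alone gives worst-case regret $\gtrsim1$, so we may assume $R\ge B$.

Put $f(\epsilon)=\min\{1,N\epsilon\}$ and $\epsilon(t)=\max\{t^{-1/2},(Nt)^{-1/3}\}$. Checking the cases $t\le N^2$ and $t\ge N^2$ gives

$$t\,\epsilon(t)^2f(\epsilon(t))=1,\qquad\epsilon(t)f(\epsilon(t))=\min\{t^{-1/2},N^{1/3}t^{-2/3}\}. \tag{13}$$

For $1\le b<B$, let $\epsilon_b=\min\{R^{-1/2},\epsilon(t_b)\}$. Since $t_b\ge R$,

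$$R\epsilon_b^2\le1,\qquad t_b\epsilon_b^2f(\epsilon_b)\le1,\qquad\epsilon_bf(\epsilon_b)=\Phi(t_b). \tag{14}$$

Use the market with $r=B-1$ and $w_b=\bar w\epsilon_b/B$, and fix a policy. If $\mathrm{Reg}^0>R$, we are done. Otherwise, use Proposition 3(iii), (14) and $p_b\le f(\epsilon_b)$. The divergence between $u^0$ and $u^b$ based on at most $t_b$ clicks is at most

$$\frac{m^2\bar w^2(1+80m)}{8B^2}\le\frac1{2B^2}.$$

The corresponding total variation distance is at most $1/(2B)$.

Let $T_0=0$ and $T_b=(t_1+\dots+t_b)/B\le t_b$. Consider the events

$$E_b=\{\tau_b\le T_b,\ \tau_{b+1}\ge T_{b+1}\},\qquad 0\le b<B.$$

They cover the sample space: take the largest $b<B$ with $\tau_b\le T_b$, and note that $\tau_B=T\ge T_B$. So some $E_b$ has probability at least $1/B$ under $u^0$.

Let $\mathcal P$ be the set of integers in $(T_b,T_{b+1}]$. Since $t_{b+1}\ge B$, we have $|\mathcal P|\ge t_{b+1}/(2B)$. For $t\in\mathcal P$, let $\mathcal H_t$ consist of the seed, the earlier customer vectors and the first $\lfloor T_b\rfloor$ clicks. It determines $E_b$ and, on $E_b$, the rule used in period $t$.

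If $b=0$, apply Lemma 3 to $u^0$ and $u^-$ with $\delta=0$. The worst-case regret is $\gtrsim t_1=R$.

If $b\ge1$, apply it to $u^0$ and $u^b$ with $\delta=1/(2B)$. The worst-case regret is

$$\gtrsim t_{b+1}p_bw_b\gtrsim t_{b+1}\,\epsilon_b\min\{\gamma,N\epsilon_b\}\ge\gamma\,t_{b+1}\Phi(t_b)=\gamma R.$$

If $T\ge(N/\gamma)^6$, then $R\ge T^{1/3}\ge(N/\gamma)^2$. Hence $N\epsilon_b\le\gamma$, and the last display holds with $R$ in place of $\gamma R$.

**Part (b), $B=\infty$.** Let $R=\rho_\infty$ and $\epsilon=\epsilon(T)=1/R$. Take $r=1$ and $w_1=\bar w\epsilon$.

We may again assume $\mathrm{Reg}^0\le R$. By (13) and Proposition 3(iii), the laws of the full history under $u^0$ and $u^1$ are within total variation distance $1/2$. Applying Lemma 3 to all $T$ periods gives worst-case regret

$$\gtrsim T\epsilon\min\{\gamma,N\epsilon\}\ge\gamma\,T\epsilon f(\epsilon)=\gamma R.$$

When $T\ge(N/\gamma)^6$, we have $N\epsilon\le\gamma$, and the factor $\gamma$ again drops out. ∎

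### A.7 Proof of Theorem 3

Use the jump $(0,j)$ with $j=\lceil m/2\rceil$, so that $S=\emptyset$. Take $r=1$ and $w_1=\bar w/N$. Then $p_1\gtrsim\gamma$, and the market does not depend on $T$.

For $|\epsilon|\le2\bar w$, replace $\beta$ in $u^0$ by

$$\beta_\epsilon=\beta-\epsilon j/g(j).$$

Concavity gives $1\le jg(c)/g(j)\le m$ for $1\le c\le m$. Each logit therefore moves by at most $m|\epsilon|\le h/8$, and $\beta_\epsilon\in[\beta/2,3\beta/2]$. By Proposition 3(i), these instances lie in $\mathcal I$.

For a customer of type 1 under $\beta_\epsilon$, the empty page has logit 0. Pages avoiding $D$ have logit at most 0, and the page $D$ has logit $j(\epsilon-\omega)$. Let $\tau$ be the length of the first stage.

*First stage.* Compare $\epsilon=2\bar w$ with $\epsilon=-2\bar w$. In the first market, the empty page has shortfall at least $\bar w$ for every customer of type 1. In the second, every nonempty page has shortfall at least $2\bar w$, by (11) and (12). The two losses sum to at least $p_1\bar w/6$. Lemma 3 gives worst-case regret $\gtrsim\gamma\tau$.

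*Second stage.* Compare $\beta_0$ with $\beta_\epsilon$, where $\epsilon=\bar w\min\{1/N,\tau^{-1/2}\}\le w_1$. The divergence from $\tau$ clicks is at most $\tau m^2\epsilon^2/8\le1/2$.

Consider customers of type 1 with $\omega\in[\epsilon/3,2\epsilon/3]$. A page meeting $D$ has shortfall at least $\epsilon/3$ under $\beta_0$. A page avoiding $D$ has shortfall at least $\epsilon/3$ under $\beta_\epsilon$. The two losses therefore sum to at least

$$\frac{p_1\epsilon^2}{54w_1}\gtrsim\gamma\min\{1/N,\ N/\tau\}.$$

Applying Lemma 3 and combining the stages, the worst-case regret is

$$\gtrsim\gamma\big[\tau+(T-\tau)\min\{1/N,N/\tau\}\big].$$

For $T\ge8^m\ge N^3$, the bracket is at least $\sqrt{NT}/2$. To see this, treat $\tau\ge T/2$ and $\tau<T/2$ separately. Finally, $\gamma\ge(1-\nu)/m^2$ and $N\ge2^m/(m+1)$. ∎

## References

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114.

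Bastani, H. and Bayati, M. (2020). Online decision making with high-dimensional covariates. *Operations Research*, 68(1):276–294.

Branco, F., Sun, M., and Villas-Boas, J. M. (2016). Too much information? Information provision and search costs. *Marketing Science*, 35(4):605–618.

Dekel, O., Gentile, C., and Sridharan, K. (2012). Selective sampling and active learning from single and multiple teachers. *Journal of Machine Learning Research*, 13:2655–2697.

Fan, J., Wang, Z., Yang, Z., and Ye, C. (2023). Provably efficient high-dimensional bandit learning with batched feedbacks. arXiv:2311.13180.

Gao, Z., Han, Y., Ren, Z., and Zhou, Z. (2019). Batched multi-armed bandits problem. In *Advances in Neural Information Processing Systems*.

Goldenshluger, A. and Zeevi, A. (2013). A linear response bandit problem. *Stochastic Systems*, 3(1):230–261.

Gul, F. and Stacchetti, E. (1999). Walrasian equilibrium with gross substitutes. *Journal of Economic Theory*, 87(1):95–124.

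Han, Y., Zhou, Z., et al. (2020). Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321.

Hu, Y., Kallus, N., and Mao, X. (2022). Fast rates for contextual linear optimization. *Management Science*, 68(6):4236–4245.

Jacoby, J., Speller, D. E., and Kohn, C. A. (1974). Brand choice behavior as a function of information load. *Journal of Marketing Research*, 11(1):63–69.

Jiang, R. and Ma, C. (2024). Batched nonparametric contextual bandits. arXiv:2402.17732.

Keskin, N. B., Li, C., and Li, M. Information provision with information overload. Working paper.

Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. *The Annals of Statistics*, 44(2):660–681.

Sawarni, A., Das, N., Barman, S., and Sinha, G. (2024). Generalized linear bandits with limited adaptivity. In *Advances in Neural Information Processing Systems*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434.

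Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *The Annals of Statistics*, 32(1):135–166.

Vaswani, S., Mehrabian, A., Durand, A., and Kveton, B. (2020). Old dog learns new tricks: Randomized UCB for bandit problems. In *International Conference on Artificial Intelligence and Statistics*.

Zhang, Z., Ji, X., and Zhou, Y. (2021). Almost optimal batch-regret tradeoff for batch linear contextual bandits. arXiv:2110.08057.
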